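\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\Ot}{\widetilde O}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\newcommand{\EE}{\mathsf E}
\newcommand{\op}{\mathrm{op}}

\title{Linear-size tables for numerical polynomial evaluation, and fast
evaluation of integer polynomials away from the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Moroz showed how to turn a complex polynomial $f$ of degree $d$ with
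  $\|f\|_1\le1$ into a piecewise approximation with error $2^{-m}$ on the
  unit disk, in $\Ot(dm)$ bit operations. A batch of $d$ points then costs
  $\Ot(m)$ per point. A single point costs $\Ot(m^2)$, and the product $dm$
  is paid even if the coefficients of $f$ are short.

  For $m\ge\log_2(d+1)$, we keep the same preprocessing bound, store $O(dm)$
  bits, and answer a query at any single point of the closed unit disk in
  $m^{1+o(1)}$ bit operations. This follows from a data structure that does
  not depend on the precision. If $f$ has integer coefficients and
  $\|f\|_1\le2^\tau$ with $\tau\ge\log_2(d+1)$, then a table of $O(d\tau)$
  bits, built in $\Ot(d\tau)$ bit operations, gives $f(x)$ within $2^{-m}$
  for every $|x|\le1$ and every $m$ in $\Ot(m+\tau)(d\tau)^{o(1)}$ bit
  operations.

  Away from the unit circle, we obtain a bound with logarithmic overhead
  only. An integer polynomial can be evaluated within $2^{-m}$ at points of
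  modulus at most $1-\delta$, at most $\nu$ of which lie in any sector of
  angle $\delta$, in $\Ot((\tau+\nu)(m+\tau)/\delta)$ bit operations in
  total. For instance, $d$ bits of the value of a polynomial with
  coefficients $\pm1$ at an arbitrary point of modulus at most $0.99$ cost
  $\Ot(d)$ instead of $\Ot(d^2)$. All algorithms are deterministic, in a
  model with random access to memory.
\end{abstract}

\section{Introduction}

Numerical evaluation is the basic operation on a polynomial. Let $f$ have
degree $d$, and assume that the sum $\|f\|_1$ of the moduli of its
coefficients is at most $1$. Horner's rule gives $m$ bits of one value of $f$
in the unit disk in $\Ot(dm)$ bit operations. Moroz \cite{Mor21} proved that
the same bound holds for $d$ values. His tool is the \emph{hyperbolic
approximation}, a data structure computed in $\Ot(dm)$ bit operations. For
$m\le d$, it covers the unit disk by $O(d/m)$ smaller disks and replaces $f$
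on each of them by a polynomial of degree less than $m$.

This is optimal, up to logarithmic factors, for $d$ points known in advance.
For fewer points, two gaps remain. First, a piece of the approximation has
about $m^2$ bits, and a single query reads all of them. Second, an integer
polynomial with $\tau$-bit coefficients has only $d\tau$ bits, while its
approximation has $dm$ bits. Both gaps matter when a few values are needed at
high precision, as in the refinement of an ill-conditioned root. They lead to
the following question.

\begin{quote}
  After a computation quasi-linear in the bit size of $f$, can each value of
  $f$ be obtained to $m$ bits with a number of bit operations close to $m$?
\end{quote}

In Sections~\ref{sec:introtable} and~\ref{sec:table} we give a positive
answer on the closed unit disk, up to a subpolynomial factor in the query
time. This strengthens the data structure theorem \cite[Theorem~1]{Mor21}. In
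Sections~\ref{sec:intromulti} and~\ref{sec:multi} we give an independent
algorithm for integer polynomials, in which only logarithmic factors are
hidden, and whose cost depends on the distance from the points to the unit
circle. It improves the multipoint evaluation theorem
\cite[Theorem~2]{Mor21} for short coefficients and high precision.

\subsection{The data structure}
\label{sec:introtable}

We write $\ee(\theta)=\exp(2\pi\ii\theta)$, and
\[
  \EE(S)=2^{\sqrt{\log S\,\log\log S}}\qquad(S\ge4).
\]
Every fixed power of $\EE(S)$ is in $S^{o(1)}$. Our data structure is a list
of rounded discrete Fourier transforms.

\begin{Definition}
  Let $F$ be an integer polynomial in $\kappa$ variables, and let $Q,r$ be
  positive integers. A \emph{$(Q,r)$-Fourier table} of $F$ is an array that
  contains, for each $t\in\{0,\dots,Q-1\}^\kappa$, an approximation within
  $2^{-r}$ of $F(\ee(t_1/Q),\dots,\ee(t_\kappa/Q))$.
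\end{Definition}

We will cut the coefficients of $f$ into short digits, view these digits as
the coefficients of a few multivariate polynomials, and store their Fourier
tables. The entries have only logarithmic precision. They suffice
nevertheless for queries of arbitrary precision.

\begin{Theorem}
  \label{thm:table}
  Let $f\in\Z[\ii][X]$ have degree at most $d$, where $d\ge1$, and let
  $\tau\ge\log(d+1)$ be an integer with $\|f\|_1\le2^\tau$. Put
  $S=(d+1)(\tau+1)$. Algorithm~\ref{alg:table} computes a table of $O(d\tau)$
  bits in $\Ot(d\tau)$ bit operations. Given this table, any $x\in\C$ with
  $|x|\le1$ and any integer $m\ge1$, Algorithm~\ref{alg:query} returns $f(x)$
  within $2^{-m}$ in
  \[
    \Ot(m+\tau)\cdot\EE(S)^{O(1)}
  \]
  bit operations.
\end{Theorem}

Applying this theorem to each piece of a hyperbolic approximation gives a
statement for arbitrary complex coefficients, in which the query time does
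not depend on the degree.

\begin{Theorem}
  \label{thm:complex}
  Let $f\in\C[X]$ have degree $d\ge1$ and $\|f\|_1\le1$, and let
  $m\ge\max(4,\log(d+1))$ be an integer. In $\Ot(dm)$ bit operations, one can
  compute a data structure of $O(dm)$ bits from which $f(x)$ is obtained
  within $2^{-m}$, for any $x$ with $|x|\le1$, in
  $m\cdot\EE(m)^{O(1)}=m^{1+o(1)}$ bit operations.
\end{Theorem}

\begin{Remark}
  Scaling by a power of two gives the error $\|f\|_12^{-m}$ for a polynomial
  of any norm, as in \cite{Mor21}. The size $O(dm)$ is optimal when
  $m\ge2\log(d+1)+4$. Indeed, at least $2^{dm/2}$ polynomials of degree at
  most $d$ have all their coefficients in $2^{2-m}\Z\cap[0,1/(d+1)]$, and any
  two of them differ by at least $2^{2-m}$ somewhere on the unit circle.
\end{Remark}

With quasi-linear preprocessing, the best previous query time that we know of
is $\Ot(m^2)$. It comes from Horner's rule on one piece, and it is stated by
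Imbach and Moroz \cite[Theorem~1.1]{IM23} in their extension of \cite{Mor21}
to floating-point coefficients. The method of Anton, Mihalache and Vigneron
\cite{AMV22} uses $O(\sqrt{d(m+\log d)})$ arithmetic operations per point on
average.

The closest work to Theorem~\ref{thm:table} is the data structure of Kedlaya
and Umans \cite{KU11} for polynomials over finite rings. It has size about
$d^{1+\varepsilon}$ ring elements, and a query time polylogarithmic in $d$.
We take from it the passage to several variables and the two rounds of
Chinese remaindering. Ghosh, Harsha, Herdade, Kumar and Saptharishi
\cite{GHHKS23} combined such reductions with rounding to evaluate
multivariate polynomials numerically on batches of points. Their bound
contains the product of the number of coefficients and the precision. One
could plug the tables of \cite{KU11} into our query algorithm, but the size
and the preprocessing time would then no longer be quasi-linear. The
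contribution of Theorem~\ref{thm:table} is to confine the whole
subpolynomial overhead to the queries. The form of this overhead is the one
found by van der Hoeven and Lecerf \cite{HL20} for modular composition.

\paragraph{Main idea of the proof of Theorem~\ref{thm:table}.}
Rounding and Chinese remaindering reduce a query to evaluations, modulo small
primes $\ell$, of integer polynomials $F$ in at most $k$ variables and of
degree less than $D$ in each. Kedlaya and Umans store a full table of values
for every $\ell$. We use a single complex table for all primes. By taking
discrete logarithms, a value of $F$ modulo $\ell$ can be recovered from
$\ell-1$ values of $F$ on the unit torus, each known within $3/8$. Such a
value is in turn a short linear combination of neighboring entries of a
Fourier table, as in nonuniform fast Fourier transforms \cite{DR93}. It is
enough to take $Q=(1+1/k)D$, so that the total redundancy $(1+1/k)^k$ is
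bounded. This way of keeping a product of losses bounded is familiar from
high-rate local codes \cite{KMRS17}.

\subsection{Numerical multipoint evaluation}
\label{sec:intromulti}

Consider $N$ points of modulus at most $1-\delta$, and an integer polynomial
with $\|f\|_1\le2^\tau$. Only its first $O((m+\tau)/\delta)$ coefficients
matter at precision $m$, so \cite[Theorem~2]{Mor21} gives the bound
\begin{equation}
  \label{eq:old}
  \Ot\Bigl(\bigl(N+\min(d,(m+\tau)/\delta)\bigr)(m+\tau)\Bigr).
\end{equation}
For $d\ge m$ this is at least quadratic in $m$, even for one point and
coefficients $\pm1$. Rectangular splitting \cite{PS73,Joh14} lowers the
number of long multiplications, but it still handles one long number for each
coefficient. Quasi-linear algorithms are known for special series, such as
holonomic ones \cite{Hoe99}. For arbitrary integer coefficients,
Theorem~\ref{thm:table} gives an almost linear bound. The next theorem has no
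subpolynomial factor.

\begin{Theorem}
  \label{thm:multi}
  Let $f\in\Z[\ii][X]$ satisfy $\|f\|_1\le2^\tau$, where $\tau\ge1$ is an
  integer, and let $0<\delta\le1/2$. Let $x_1,\dots,x_N$ be complex numbers
  with $0<|x_j|\le1-\delta$, such that every sector of angle $\delta$ with
  apex $0$ contains at most $\nu$ of them. For any integer $m\ge1$, all the
  $f(x_j)$ can be computed within $2^{-m}$ in
  \[
    \Ot\bigl((\tau+\nu)(m+\tau)/\delta\bigr)
  \]
  bit operations. In particular, for fixed $\delta$ and any $N$ points of
  modulus at most $1-\delta$, the cost is $\Ot((\tau+N)(m+\tau))$.
\end{Theorem}

\begin{Remark}
  Suppose that $m\ge\tau\ge4$, that $d\ge m/\delta$, and that some point has
  modulus $1-\delta$. On the input $f=X^d$, changing one of the $\tau-1$ low
  bits of a coefficient of index at most $(m-2)/(2\delta)$ moves the value at
  that point by at least $2^{2-m}$. Hence $\Omega(\tau m/\delta)$ bits must
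  be read. In general, $\Omega(Nm)$ bits must also be written. In this range,
  the theorem is therefore optimal up to logarithmic factors if $\nu\le\tau$,
  or if the arguments are evenly spread in the sense that
  $\nu=O(N\delta)$.
\end{Remark}

The theorem applies to truncations of any power series with polynomially
bounded integer coefficients, provided that these can be listed in
quasi-linear time. For example, $\sum_p x^p$ over the primes and
$\sum_{j\ge1}x^j/(1-x^j)$ can be evaluated to $m$ bits in $\Ot(m)$ bit
operations, uniformly on each compact subset of the open unit disk.

Theorem~\ref{thm:multi} is an analogue for numbers of the theorem of
Kinoshita and Li \cite{KL24}, who compose power series in a quasi-linear
number of ring operations. Their algorithm builds on \cite{BM21} and applies
the substitution $t\mapsto-t$ to the inner series. This substitution has no
counterpart for the binary expansion of a number. We keep their pattern of
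halving one dimension while doubling another. Our reduction step is a
numerical variant of the reshaping of Neiger, Rosenkilde and Solomatov
\cite{NRS20}. In their work, the relations used for reshaping come from a
precomputation that is not counted in the quasi-linear bound. Here we compute
them within the bound.

\paragraph{Main idea of the proof of Theorem~\ref{thm:multi}.}
Take one point with $|x|\approx1/2$, and let $d=m$. Write
$f(x)=f_0(x^2)+xf_1(x^2)$. Suppose that we know an expansion
$x\approx R(x^2)$ in powers of $x^2$ with short digits, in the manner of
R\'enyi's expansions in non-integer bases \cite{Ren57}. Then
$f(x)\approx(f_0+Rf_1)(x^2)$, and the new polynomial can be truncated at
degree $m/2$. After $l$ such steps, the degree is $m/2^l$ and the
coefficients have about $2^l$ bits, up to logarithmic factors. Each step is
thus one product of size $\Ot(m)$. The expansion of $x^{2^l}$ in powers of
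$x^{2^{l+1}}$ is found by divide and conquer, and this only requires
evaluations at $x^{2^{l+1}}$. So the expansions can be computed from the last
to the first. For several points, we run the same algorithm in $\C[X]/(W)$,
where $W$ vanishes at the given points and at additional points that make
division by $W$ stable.

\paragraph{Limitations.}
We do not prove a query time of $\Ot(m)$ in Theorem~\ref{thm:complex}. Nor do
we obtain a cost quasi-linear in $d\tau+Nm$ for all sets of points:
Theorem~\ref{thm:multi} loses its advantage over \eqref{eq:old} when the
points are too close to the unit circle, or too concentrated in a narrow
sector. Theorem~\ref{thm:table} still applies in those cases. Our results are
asymptotic, and the algorithms have not been implemented.

\section{Preliminaries}

\subsection{Notations}

Logarithms are in base $2$, and $\Ot(T)$ stands for $T(\log T)^{O(1)}$. For a
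polynomial in one or several variables, $\|\cdot\|_1$ is the sum of the
moduli of the coefficients. To compute a polynomial \emph{within}
$\varepsilon$ is to compute a polynomial with dyadic coefficients at distance
at most $\varepsilon$ from it in this norm. Complex inputs are given by
binary expansions, of which the algorithms read prefixes.

We count the steps of a multitape Turing machine with random access: a head
can jump to the address written on an auxiliary tape, and this tape keeps its
content. The parameters introduced in Sections~\ref{sec:table}
and~\ref{sec:multi} are local to those sections.

\subsection{Fast elementary operations}

\begin{Proposition}[{\cite{GG13,Sch82,BZ10}}]
  \label{pro:basic}
  The following bounds hold.
  \begin{enumerate}
    \item Two polynomials over $\Z[\ii]$ with degrees less than $a$ in $X$
      and $a'$ in $Y$, and with $p$-bit coefficients, can be multiplied in
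      $\Ot(aa'p)$ bit operations.
    \item Given distinct primes whose product has at most $p$ bits, reducing
      a $p$-bit integer modulo all of them, and Chinese remaindering, take
      $\Ot(p)$ bit operations.
    \item The discrete Fourier transform of $Q$ numbers of modulus at most
      $2^p$ can be computed within $2^{-p}$ in $\Ot(Qp)$ bit operations.
    \item Reciprocals, exponentials and logarithms can be computed to $p$
      bits in $\Ot(p)$ bit operations on fixed compact sets that avoid their
      singularities.
  \end{enumerate}
\end{Proposition}

We also use Chebyshev's estimate that the product of the primes up to $y$ is
$2^{\Theta(y)}$. The next standard fact takes care of most rounding errors.

\begin{Proposition}
  \label{pro:guard}
  Consider a circuit of depth $h\ge1$ whose gates add, subtract or multiply
  two polynomials, or truncate, shift or reverse one polynomial. Suppose that
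  all its exact values, inputs included, have norm at most $2^B$ with
  $B\ge1$, and that they are stored in $T$ coefficients in total. Then the
  outputs can be computed within $2^{-p}$ in $\Ot(T(p+hB))$ bit operations,
  from approximations of the inputs within $2^{-p-h(B+2)}$.
\end{Proposition}
\begin{proof}
  Round each result within $\varepsilon_0=2^{-p-h(B+2)}$. If the operands of
  a gate have errors at most $\varepsilon\in[\varepsilon_0,1]$, then its
  rounded result has an error at most
  $2^{B+1}\varepsilon+\varepsilon^2+\varepsilon_0\le2^{B+2}\varepsilon$. The
  cost follows from Proposition~\ref{pro:basic}.
\end{proof}

\subsection{Hyperbolic approximation}

We use two results of Moroz.

\begin{Proposition}[{\cite[Definitions~1 and~2, Theorem~1, Lemma~3]{Mor21}}]
  \label{pro:hyperbolic}
  Let $f\in\C[X]$ have degree $d\ge1$ and $\|f\|_1\le1$. Let $m\ge2$ and
  $\widetilde m=\min(m-1,d)$. There are affine maps
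  \[
    a_{n,k}(X)=(\gamma_n+\rho_nX)\,\ee(k/K_n),\qquad
    0\le n<n_0,\quad 0\le k<K_n\le2^{n+4},
  \]
  given by explicit formulas, such that the images of the closed unit disk
  cover it. Here $2^{n_0}=O(d/\widetilde m)$, and $1-\gamma_n$, $\rho_n$ and
  $1/K_n$ are in $\Theta(2^{-n})$. The images of index $n$ cover the ring
  $1-2^{-n}\le|x|\le1-2^{-n-1}$, whose outer radius is replaced by $1$ for
  $n=n_0-1$. In $\Ot(dm)$ bit operations, one can compute polynomials
  $g_{n,k}$ of degree at most $\widetilde m$, with dyadic coefficients of
  $O(m)$ bits, such that $\|f\circ a_{n,k}-g_{n,k}\|_1\le3\cdot2^{-m}$.
\end{Proposition}

\begin{Proposition}[{\cite[Theorem~2]{Mor21}}]
  \label{pro:batch}
  A polynomial $f\in\C[X]$ of degree at most $d$ with $\|f\|_1\le2^\tau$,
  $\tau\ge1$, can be evaluated within $2^{-m}$ at $d$ points of the unit disk
  in $\Ot(d(m+\tau))$ bit operations.
\end{Proposition}

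\section{Computation and use of the table}
\label{sec:table}

We keep the notations of Theorem~\ref{thm:table}. The real and imaginary
parts of the coefficients are treated separately, so we assume that
$f\in\Z[X]$. Let
\[
  b=\lceil\log S\rceil,\quad k=\bigl\lceil\sqrt{b/\log b}\,\bigr\rceil,\quad
  g=2^{\lceil b/k\rceil},\quad r=C_0b,\quad D=krg,\quad Q=(k+1)rg.
\]
We have $k\log Q\le b+k+k\log((k+1)C_0b)$, which is at most
$O(b)+b\log C_0$. We can therefore fix the integer constant $C_0$ so that
\begin{equation}
  \label{eq:r}
  2^{b-r}Q^{2k}\le1/8 .
\end{equation}
Put $w=2(k+1)r+1$ and $\EE=\EE(S)$. Then $b$, $D$, $Q$ and $w^k$ are all at
most $\EE^{O(1)}$.

Each coefficient of $f$ has $d'=\lceil(\tau+1)/b\rceil$ signed digits in base
$2^b$. Let $k_1=\lfloor\log_D(d+1)\rfloor$, $k_2=\lfloor\log_Dd'\rfloor$ and
$\kappa=k_1+k_2$. Since $D^\kappa\le S\le g^k\le D^k$, we have $\kappa\le k$.
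Writing the exponents of $f$ in base $D$ gives a polynomial $\Phi$, of degree
less than $D$ in each variable, with
\[
  f(X)=\Phi\bigl(X,X^D,\dots,X^{D^{k_1}}\bigr),\qquad\|\Phi\|_1=\|f\|_1 .
\]
Now split the coefficients of $\Phi$ into their digits, and write the
positions of the digits in base $D$ as well. With $Z_j=2^{bD^j}$, we get
\begin{equation}
  \label{eq:blocks}
  \Phi(Y_0,\dots,Y_{k_1})=\sum_{0\le\alpha<A}\ \sum_{0\le\alpha'<A'}
  Y_{k_1}^{\alpha}Z_{k_2}^{\alpha'}\,
  F_{\alpha,\alpha'}(Y_0,\dots,Y_{k_1-1},Z_0,\dots,Z_{k_2-1}),
\end{equation}
where $A=\lceil(d+1)/D^{k_1}\rceil\le D$ and $A'=\lceil d'/D^{k_2}\rceil\le
D$. We call the $F_{\alpha,\alpha'}$ the \emph{blocks} of $f$. A block is an
integer polynomial in $\kappa$ variables, of degree less than $D$ in each,
with coefficients of modulus less than $2^b$. If $\kappa=0$, it is a
constant.

\begin{algorithm}[ht]
  \DontPrintSemicolon
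  \KwInput{$f\in\Z[X]$ of degree at most $d$ with $\|f\|_1\le2^\tau$}
  \KwOutput{The table of $f$}
  Distribute the digits of the coefficients of $f$ into the blocks of
  \eqref{eq:blocks}\;
  \Return a $(Q,r)$-Fourier table of each block, with $O(b)$ bits per entry\;
  \caption{Construction of the table}
  \label{alg:table}
\end{algorithm}

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwInput{The table of $f$, a point $x$ with $|x|\le1$, an integer $m\ge1$}
  \KwOutput{$f(x)$ within $2^{-m}$}
  $\Delta\gets(k+1)D$, \ $\mu\gets m+\tau+\lceil\log\Delta\rceil+3$\;
  For $0\le j\le k_1$, compute integers $u_j,v_j$ such that
  $y_j=2^{-\mu}(u_j+\ii v_j)$ satisfies $|y_j|\le1$ and
  $|y_j-x^{D^j}|\le2^{2-\mu}$\label{line:round}\;
  Let $\psi(T)$ denote $2^{\mu\Delta}\,\Phi\bigl(2^{-\mu}(u_0+Tv_0),\dots,
  2^{-\mu}(u_{k_1}+Tv_{k_1})\bigr)$\;
  \For{$t$ from $0$ to $\Delta$}{
    Compute $\psi(t)\bmod p$ for the odd primes $p$ up to $O(\mu\Delta)$,
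    using \eqref{eq:blocks} and Lemma~\ref{lem:modular}\;
    Recover the integer $\psi(t)$ by Chinese remaindering\;
  }
  Compute $\psi(\ii)$ by Lagrange interpolation\;
  \Return $2^{-\mu\Delta}\psi(\ii)$, rounded within $2^{-m-1}$\;
  \caption{Query}
  \label{alg:query}
\end{algorithm}

\subsection{Properties}

We first show that a Fourier table gives a coarse value of a block at any
rational point of the torus, after reading few entries. The kernel is a
discrete form of the self-truncating kernel of Helms and Thomas \cite{HT62}.

\begin{Lemma}
  \label{lem:torus}
  Let $F$ be a block, and let $\theta_1,\dots,\theta_\kappa\in[0,1)$ be
  rational numbers with denominators at most $\ell$, where $\ell\ge2$. From
  the table of $F$, one can compute $F(\ee(\theta_1),\dots,\ee(\theta_\kappa))$
  within $3/8$ in $(\EE\log\ell)^{O(1)}$ bit operations.
\end{Lemma}
\begin{proof}
  Define numbers $c_h$ and a function $\Omega$ by
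  \[
    \sum_hc_hy^h=y^{-r(g-1)}\Bigl(\sum_{h=0}^{Q-1}y^h\Bigr)
    \Bigl(\frac1g\sum_{h=0}^{g-1}y^h\Bigr)^{r},\qquad
    \Omega(\phi)=\frac1Q\sum_hc_h\,\ee(h\phi).
  \]
  The sequence $(c_h)$ is the convolution of the indicator function of
  $[0,Q-1]$ with a probability distribution supported in $[-r(g-1),0]$. As
  $r(g-1)\le Q-D$, we have $c_h=1$ for $0\le h<D$, and $c_h=0$ for $h<D-Q$
  and for $h\ge Q$. For $0\le j<D$, it follows that
  \[
    \sum_{t=0}^{Q-1}\Omega(\theta-t/Q)\,\ee(jt/Q)
    =\sum_{h\equiv j\ (\mathrm{mod}\ Q)}c_h\,\ee(h\theta)=\ee(j\theta).
  \]
  Applying this identity in each variable gives
  \begin{equation}
    \label{eq:interp}
    F(\ee(\theta_1),\dots,\ee(\theta_\kappa))=\sum_{t\in\{0,\dots,Q-1\}^\kappa}
    F(\ee(t_1/Q),\dots,\ee(t_\kappa/Q))\prod_{j=1}^\kappa\Omega(\theta_j-t_j/Q).
  \end{equation}

  The product formula shows that $|\Omega|\le1$. If $\phi$ is at distance at
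  least $1/g$ from $\Z$, then
  $|\sum_{h<g}\ee(h\phi)|\le1/|\sin\pi\phi|\le g/2$, so that
  $|\Omega(\phi)|\le2^{-r}$. We keep in \eqref{eq:interp} only the terms for
  which every $\theta_j-t_j/Q$ is at distance less than $1/g$ from $\Z$.
  There are at most $(2Q/g+1)^\kappa\le w^k$ of them.

  By \eqref{eq:r}, the discarded terms contribute at most
  $Q^\kappa\cdot2^bD^\kappa\cdot2^{-r}\le1/8$, and the errors in the table
  contribute at most $Q^\kappa2^{-r}\le1/8$. We compute the weights from the
  product formula and add the remaining terms with $O(r)$ bits of precision,
  for a further error of at most $1/8$. The cost is polynomial in $w^k$, $Q$
  and $\log\ell$.
\end{proof}

These coarse values determine exact values modulo any integer.

\begin{Lemma}
  \label{lem:modular}
  Let $F$ be a block, let $p\ge2$ be an integer and let
  $a\in(\Z/p\Z)^\kappa$. From the table of $F$, one can compute
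  $F(a)\in\Z/p\Z$ in $(\EE\log p)^{O(1)}$ bit operations.
\end{Lemma}
\begin{proof}
  Lift the coordinates $a_j$ to $\{1,\dots,p\}$. We compute the integer
  $F(a)$, whose modulus is at most $B=2^bD^kp^{kD}$. By Chebyshev's estimate,
  there is $\ell_0=O(\log(Bp^k))$ such that the product of the primes
  $\ell\le\ell_0$ exceeds $2Bp^k$. Those that divide $a_1\cdots a_\kappa$
  have a product at most $p^k$, so the others have a product greater than
  $2B$. Since $\ell_0\le(\EE\log p)^{O(1)}$, it suffices to compute
  $F(a)\bmod\ell$ in $(\EE\ell)^{O(1)}$ bit operations when the prime $\ell$
  divides no $a_j$.

  Find by exhaustive search a generator $\gamma$ of $(\Z/\ell\Z)^*$, and
  exponents $n_j\ge0$ with $a_j\equiv\gamma^{n_j}\pmod\ell$. Consider the
  integer polynomial
  \[
    U(T)=F(T^{n_1},\dots,T^{n_\kappa})\bmod(T^{\ell-1}-1).
  \]
  Lemma~\ref{lem:torus} gives its values at all the $(\ell-1)$-th roots of
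  unity within $3/8$. By Fourier inversion, each coefficient of $U$ is an
  average of these values multiplied by numbers of modulus one. We compute
  this average with a further error at most $1/16$, and rounding gives the
  coefficient exactly. Finally, $F(a)\equiv U(\gamma)\pmod\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:table}}

\paragraph{Size and construction.}
We have $AD^{k_1}\le2(d+1)$ and $A'D^{k_2}\le2d'$. Hence the number of
entries in the table is
\[
  AA'Q^\kappa\le4(d+1)d'(1+1/k)^k\le12(d+1)d'.
\]
An entry has modulus at most $2^bD^\kappa+1\le2^r$, so $O(b)$ bits suffice to
store it. The assumption $\tau\ge\log(d+1)$ gives $b=O(\tau)$, and thus
$d'b=O(\tau)$. The table therefore has $O(d\tau)$ bits.

A Fourier table is computed in $\kappa$ passes, each made of $Q^{\kappa-1}$
transforms of length $Q$. A pass multiplies the moduli and the errors by at
most $Q$, and $Q^\kappa\le2^r$. A precision of $O(b)$ bits is thus enough. By
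Proposition~\ref{pro:basic}, the total cost is $\Ot(d\tau)$.

\paragraph{Correctness of a query.}
The total degree of $\Phi$ is at most $\Delta$. So $\psi$ is an integer
polynomial of degree at most $\Delta$. Since $|u_j|,|v_j|\le2^\mu$, we have
for $0\le t\le\Delta$
\[
  |\psi(t)|\le2^{\tau+\mu\Delta}(1+\Delta)^\Delta=2^{O(\mu\Delta)} .
\]
The odd primes up to $O(\mu\Delta)$ therefore determine $\psi(t)$. Modulo
such a prime, $2$ is invertible, so $\psi(t)$ is given by \eqref{eq:blocks}.
The algorithm thus obtains $2^{-\mu\Delta}\psi(\ii)=\Phi(y_0,\dots,y_{k_1})$
exactly. On the closed unit polydisk, a monomial of total degree at most
$\Delta$ changes by at most $\Delta\varepsilon$ when each variable changes by
at most $\varepsilon$. Hence
\[
  |\Phi(y_0,\dots,y_{k_1})-f(x)|\le2^\tau\Delta\,2^{2-\mu}\le2^{-m-1}.
\]

\paragraph{Complexity of a query.}
On line~\ref{line:round}, we compute $x^{D^j}$ within $2^{-\mu}$ by binary
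powering with $\mu+O(\log S)$ bits. We multiply the result by $1-2^{-\mu}$,
and truncate its real and imaginary parts toward zero. This gives $y_j$ as
required.

There are $O(\mu\Delta^2)$ pairs $(t,p)$. Each needs some powers modulo $p$
and at most $D^2$ calls to Lemma~\ref{lem:modular}, for a cost of
$(\EE\log\mu)^{O(1)}$. Reducing the $u_j$ and $v_j$, Chinese remaindering and
interpolation take $\Delta^{O(1)}\Ot(\mu)$ bit operations by
Proposition~\ref{pro:basic}. The total is
$\Ot(\mu)\EE^{O(1)}=\Ot(m+\tau)\EE^{O(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:complex}}

\paragraph{Size and construction.}
Apply Proposition~\ref{pro:hyperbolic} with $m+4$ in place of $m$, so that
$\widetilde m=\min(m+3,d)$. After multiplication by a common power of two,
each $g_{n,k}$ is a polynomial over $\Z[\ii]$ of degree at most
$\widetilde m$ and norm $2^{O(m)}$. We replace it by its table from
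Theorem~\ref{thm:table}, which has $O(\widetilde mm)$ bits and costs
$\Ot(\widetilde mm)$. We pad these tables to a common length that is a power
of two, and put the table of index $(n,k)$ in slot $2^{n+4}+k$. There are
$O(d/\widetilde m)$ slots. This gives the size $O(dm)$ and the time
$\Ot(dm)$.

\paragraph{Queries.}
Approximations of $|x|$ and of its argument to $O(\log(2d))$ bits single out
a bounded number of disks of the covering, one of which contains $x$. (Near
the origin, take all the disks with $n\le1$.) For each candidate map $a$, we
compute $a^{-1}(x)$ to $O(m+\log d)$ bits, and we keep the candidate for
which the result has the smallest modulus. After shrinking this result
slightly if necessary, we have indices $(n,k)$ and a dyadic number $y$ with
\[
  |y|\le1,\qquad|a_{n,k}(y)-x|\le2^{-m-4}/d .
\]
As $m\ge\log(d+1)$, this costs $\Ot(m)$ bit operations.

We have $|f'|\le3d$ on the disk of radius $1+1/d$ centered at $0$. Hence
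$|f(x)-f(a_{n,k}(y))|\le3\cdot2^{-m-4}$, and
$|f(x)-g_{n,k}(y)|\le6\cdot2^{-m-4}$. It remains to compute $g_{n,k}(y)$
within $2^{-m-1}$. We write the number of the slot once on the address tape,
and use Theorem~\ref{thm:table} with $S=O(m^2)$. This costs
$m\cdot\EE(m)^{O(1)}$ bit operations. \qed

\section{Multipoint evaluation}
\label{sec:multi}

We keep the notations of Theorem~\ref{thm:multi}, and put
\[
  M=m+\tau+2,\qquad L=7\lceil\log M\rceil+10 .
\]
Throughout this section, $\Ot(\cdot)$ also hides powers of
$\log((\tau+\nu)M/\delta)$. We first treat points that lie in a thin ring.
That is, we assume that there is a dyadic number $\lambda\ge\delta$ such that
every point $x$ satisfies
\begin{equation}
  \label{eq:ring}
  \bigl|\log(1/|x|)-\lambda\bigr|\le\frac{\lambda}{2L}.
\end{equation}
The general case is reduced to this one in Section~\ref{sec:proofmulti}.

\subsection{Properties of the modulus}
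\label{sec:modulus}

Let $K\ge1$ be the least power of two with $K\lambda\ge1$. Then
$K\le2/\delta$. Let $\xi_k=2^{-\lambda}\ee(k/K)$ for $0\le k<K$. Assign each
point to a class $k$ such that its argument is within $2\pi/K$ of $2\pi k/K$;
a rough approximation of the argument suffices for this. The largest class
has $\nu'=O(\nu/(K\delta))$ points. Add copies of $\xi_k$ to class $k$ until
it has exactly $\nu'$ points. Let $W$ be the monic polynomial whose roots are
the points of all the classes, with multiplicities. Its degree is
\[
  n=K\nu'=O(\nu/\delta).
\]
We compute $W$ by a product tree of depth $O(\log2n)$. It first multiplies
the linear factors within each class. It then forms the products over the
residue classes of $k$ modulo $K/2$, modulo $K/4$, and so on.

The usual bounds for division by $W$ involve factors $2^{O(n)}$. Thanks to
the added points, the exponent $n$ can essentially be replaced by $n\lambda$.

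\begin{Lemma}
  \label{lem:modulus}
  There is an absolute constant $C\ge1$ such that the following holds with
  $\beta_0=C(1+n\lambda)L\log(2n)$. Every polynomial in the product tree has
  norm at most $2^{\beta_0}$. Moreover, $|W(t)|\ge2^{-\beta_0}$ on the three
  circles centered at $0$ of radii
  \[
    1,\qquad\rho_+=2^{-\lambda(1-1/L)},\qquad\rho_-=2^{-\lambda(1+1/L)} .
  \]
\end{Lemma}
\begin{proof}
  Let $t$ be on one of the circles, and let $x$ be a root of $W$ or one of
  the $\xi_k$. By \eqref{eq:ring}, the logarithms of $|t|$ and $|x|$ differ
  by at least $\lambda/(2L)$, and both moduli are at least $2^{-2\lambda}$.
  Since $1-2^{-y}\ge y/2$ for $0\le y\le1$, we get
  \begin{equation}
    \label{eq:gap}
    |t-x|\ge2^{-2\lambda}\,\frac{\min(1,\lambda)}{4L}.
  \end{equation}
  If $K=1$, then $\lambda\ge1$ and $|W(t)|\ge2^{-n(2\lambda+\log4L)}$. Every
  partial product has norm at most $2^n$, and the lemma follows.

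  Assume now that $K\ge2$. Then $\lambda<1$ and $1\le K\lambda<2$, so
  $\nu'\le n\lambda$. Let $2\pi\Delta_k/K$ be the angle between $t$ and
  $\xi_k$, and let $x$ be $\xi_k$ or a point of class $k$. Two numbers of
  modulus at least $1/4$ that form an angle $\phi\in[0,\pi]$ are at distance
  at least $\phi/(2\pi)$. Together with \eqref{eq:gap}, this gives
  \[
    |t-x|\ge\max\Bigl(\frac1{16LK},\frac{\Delta_k-1}K\Bigr)
    \ge\frac{1+\Delta_k}{48LK}.
  \]
  We also have $|x-\xi_k|\le7/K$. Therefore
  \[
    \bigl|\ln|t-x|-\ln|t-\xi_k|\bigr|
    \le\frac{|x-\xi_k|}{\min(|t-x|,|t-\xi_k|)}
    =O\Bigl(\frac L{1+\Delta_k}\Bigr).
  \]
  The sum of these bounds over all the roots is $O(\nu'L\log2K)$. For any set
  $I$ of classes, the product of the $|t-x|$ over their points thus agrees
  with $\prod_{k\in I}|t-\xi_k|^{\nu'}$ up to a factor
  $2^{\pm O(\nu'L\log2K)}$.

  If $I$ contains all the classes, then
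  $\prod_{k\in I}|t-\xi_k|=|t^K-2^{-K\lambda}|$. Here $2^{-K\lambda}\ge1/4$,
  and the logarithms of $|t|^K$ and $2^{-K\lambda}$ differ by at least $1/L$.
  So this product is at least $1/(8L)$, which proves the lower bound.

  If $I$ is a residue class modulo a power of two and $k_0\in I$, then
  $\prod_{k\in I}(t-\xi_k)=t^{|I|}-\xi_{k_0}^{|I|}$ has modulus at most $2$.
  The corresponding polynomial of the tree is thus bounded by
  $2^{O(\nu'L\log2K)}$ on the unit circle, and its norm is at most $n+1$
  times larger. Finally, a product within one class has norm at most
  $2^{\nu'}$.
\end{proof}

We work in the algebra $\mathcal A=\C[X]/(W)$, in which $X$ is invertible. An
element $a$ is represented by its remainder of degree less than $n$. We write
$\|a\|_W$ for the $1$-norm of this remainder, and errors in $\mathcal A$ are
measured in this norm. The operator norm of multiplication by $a$ is
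\[
  \|a\|_\op=\max_{0\le h<n}\|X^ha\|_W .
\]
It is submultiplicative, and it satisfies $\|ac\|_W\le\|a\|_\op\|c\|_W$ and
$\|a\|_W\le\|a\|_\op$. Fix an integer $\beta$ with
$2\beta_0+\log n\le\beta\le4\beta_0$.

\begin{Lemma}
  \label{lem:powers}
  For every integer $j\ge0$,
  \[
    \|X^j\|_\op\le2^{\beta-(1-1/L)\lambda j},\qquad
    \|X^{-j}\|_\op\le2^{\beta+(1+1/L)\lambda j}.
  \]
  In particular, $\|P\|_\op\le2^\beta\|P\|_1$ for every $P\in\C[X]$.
\end{Lemma}
\begin{proof}
  The roots of $W$ lie in the annulus $\rho_-<|t|<\rho_+$. For $h\in\Z$,
  Hermite's interpolation formula expresses the remainder of $X^h$ as
  \[
    \frac1{2\pi\ii}\oint\frac{t^h}{W(t)}\,\frac{W(t)-W(X)}{t-X}\,dt,
  \]
  where the integral is over the oriented boundary of the annulus. If
  $h\ge0$, the integrand is holomorphic inside the inner circle, which thus
  contributes nothing. If $h<0$, it is holomorphic outside the outer circle
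  and is $O(|t|^{-2})$ at infinity, so the outer circle contributes nothing.
  For $|t|\le1$, the polynomial $(W(t)-W(X))/(t-X)$ has norm at most
  $n\|W\|_1$. Lemma~\ref{lem:modulus} then gives
  $\|X^h\|_W\le2^\beta\rho_+^h$ for $h\ge0$, and
  $\|X^h\|_W\le2^\beta\rho_-^h$ for $h<0$. This bound is a decreasing
  function of $h\in\Z$, so it also holds for $\|X^h\|_\op$.
\end{proof}

\begin{Lemma}
  \label{lem:arith}
  Let $P$ be a polynomial of degree less than $e$, where $e\ge n$, with
  $\|P\|_1\le2^a$ and $a\ge0$. Let $j\in\Z$ and $p\ge1$. The element $X^jP$
  of $\mathcal A$ can be computed within $2^{-p}$ in
  $\Ot(e(p+a+\beta+\lambda|j|))$ bit operations.
\end{Lemma}
\begin{proof}
  We describe an exact circuit and apply Proposition~\ref{pro:guard}. The
  circuit first computes $W$ by the product tree. The reversed polynomial
  $W^*=X^nW(1/X)$ has no root in the closed unit disk, and its modulus is at
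  least $2^{-\beta}$ on the unit circle. By Cauchy's estimate, the
  coefficients of the series $1/W^*$ are bounded by $2^\beta$. Newton's
  iteration $V\gets V(2-W^*V)$, started at $V=1$ and truncated at doubling
  orders, computes this series modulo $X^{2e}$. Its iterates are truncations
  of $1/W^*$. The remainder modulo $W$ of a polynomial of degree less than
  $2e$ then costs two products, together with reversals, truncations and a
  subtraction \cite[\S9.1]{GG13}.

  Next, the circuit computes $X^j$ by binary powering, with a reduction after
  each product. If $j<0$, it starts from $X^{-1}=(W(0)-W)/(XW(0))$. The
  scalar $1/W(0)$ is an additional input. Its modulus is at most
  $2^{2n\lambda}$, and it is obtained beforehand from an approximation of
  $W(0)$. Finally, the circuit multiplies by $P$ and reduces.

  By Lemmas~\ref{lem:modulus} and~\ref{lem:powers}, all the exact values have
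  norm at most $2^B$ with $B=O(a+\beta+\lambda|j|+\log e)$. The depth is
  $O(\log(2e+|j|))$, and the values have $O(e\log(2e+|j|))$ coefficients in
  total. As $|j|\le\lambda|j|/\delta$, these logarithms are absorbed by
  $\Ot(\cdot)$.
\end{proof}

\subsection{Change of base}

Let
\[
  u=\beta+\tau+L^2,\qquad b=(L-2)u,\qquad s=\lceil Lu/\lambda\rceil .
\]
Since $u\ge\beta\ge n\lambda$, we have $s\ge n$ and
$Lu\le\lambda s\le(L+1)u\le2b$. Lemma~\ref{lem:powers} gives
$\|X^s\|_\op\le2^{-b}$ and $\|X^{-s}\|_\op\le2^{(L+4)u}=2^{b+6u}$. For
$l\ge0$, let $z_l=X^{2^ls}\in\mathcal A$ and $b_l=2^lb$. By
submultiplicativity,
\begin{equation}
  \label{eq:z}
  \|z_l\|_\op\le2^{-b_l},\qquad\|z_l^{-1}\|_\op\le2^{2^l(b+6u)} .
\end{equation}
The two exponents have nearly the same absolute value. This is the reason for
using thin rings: it keeps the working precision from being multiplied by a
constant at each level.

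Let $H\ge0$ be the least integer with $b_H\ge m+2$. Then
$H\le\lceil\log M\rceil$, so that
\begin{equation}
  \label{eq:slack}
  b\ge(7H+8)u .
\end{equation}
The precision available at level $l$ and the length of the expansion used
there will be
\[
  q_l=(l+2)b_H\quad(0\le l\le H),\qquad
  J_l=(l+2)2^{H-l-1}\quad(0\le l<H).
\]
Note that $b_{l+1}J_l=q_l$ and $J_l\le2^H$.

\begin{Definition}
  \label{def:expansion}
  A \emph{digit of level $l$} is a polynomial in $X$ of degree less than $n$
  and norm at most $2$, with coefficients in $2^{-3b_l}\Z[\ii]$. An
  \emph{expansion of level $l$ and length $J$} of $c\in\mathcal A$ is a
  polynomial $G=\sum_{j<J}G_j(X)Y^j$, where the $G_j$ are digits of level
  $l$, such that
  \[
    \bigl\|z_l^{-J}\bigl(c-G(X,z_l)\bigr)\bigr\|_W\le1 .
  \]
  For $0\le l<H$, a \emph{relation} $R_l$ is an expansion of $z_l$ of level
  $l+1$ and length $J_l$.
\end{Definition}

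By \eqref{eq:z}, a relation satisfies
\begin{equation}
  \label{eq:relation}
  \|z_l-R_l(X,z_{l+1})\|_W\le2^{-q_l},\qquad\|R_l\|_1\le2J_l\le2^{H+1}.
\end{equation}
Given the relations $R_l,\dots,R_{H-1}$, Algorithm~\ref{alg:reduce} evaluates
a polynomial at $z_l$, and Algorithm~\ref{alg:expand} performs the opposite
conversion. For $l=H$ they need no relation.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwInput{A polynomial $P(X,Y)$, a level $l$, a precision $p$}
  \KwOutput{$P(X,z_l)\in\mathcal A$ within $2^{-p}$}
  $q\gets p+u$, \ $h\gets l$, \ $P\gets P\bmod Y^{\lceil q/b_l\rceil}$\;
  \While{$h<H$ and $b_h<q$}{
    Write $P=P_0(X,Y^2)+YP_1(X,Y^2)$\;
    $P\gets(P_0+R_hP_1)\bmod Y^{\lceil q/b_{h+1}\rceil}$, computed exactly\;
    $h\gets h+1$\;
  }
  \Return $P(X,z_h)$ within $2^{-q}$, applying Lemma~\ref{lem:arith} to each
  power of $Y$\;
  \caption{\textsc{Reduce}$(P,l,p)$}
  \label{alg:reduce}
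\end{algorithm}

\begin{Lemma}
  \label{lem:reduce}
  Let $0\le l\le H$, and suppose that $R_l,\dots,R_{H-1}$ are known. Let $P$
  have coefficients in $2^{-3b_l}\Z[\ii]$, with $\deg_XP<s$ and
  $\|P\|_1\le2^{\tau+H+1}$. If $p\ge1$ and $p+u\le q_l$, then
  Algorithm~\ref{alg:reduce} is correct and uses $\Ot(s(p+b_l))$ bit
  operations.
\end{Lemma}
\begin{proof}
  By \eqref{eq:relation}, an iteration multiplies the norm of $P$ by at most
  $2^{H+1}$. So all the polynomials that occur, before or after truncation,
  have norm at most $2^a$, where $a=\tau+(H+1)^2$.

  A truncation at level $h$ discards terms $T_j(X)Y^j$ with $jb_h\ge q$. By
  Lemma~\ref{lem:powers} and \eqref{eq:z}, it changes the value at $z_h$ by
  at most
  \[
    \sum_j\|T_j\|_\op\,\|z_h\|_\op^j\le2^{\beta+a-q}.
  \]
  Since $z_{h+1}=z_h^2$, the passage from $P(X,z_h)$ to
  $(P_0+R_hP_1)(X,z_{h+1})$ changes the value by at most
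  \[
    \|P_1(X,z_{h+1})\|_\op\,\|z_h-R_h(X,z_{h+1})\|_W
    \le2^{\beta+a-q_h}\le2^{\beta+a-q}.
  \]
  There are at most $H+1$ truncations, $H$ such passages and one final
  approximation. The total error is at most $(2H+2)2^{\beta+a-u-p}$. This is
  at most $2^{-p}$, because $(H+1)^2+\log(2H+2)\le L^2$.

  For the cost, note that $\deg_XP<(H+1)s$ throughout. At level $h$, the
  coefficients of $P$ have modulus at most $2^u$, and their denominators
  divide $2^{3(b_l+\dots+b_h)}\le2^{6b_h}$. They thus have $O(b_h)$ bits. The
  first line reads only the terms that it keeps, that is, $O(s(q+b_l))$ bits.
  An iteration uses only the first $\lceil q/b_{h+1}\rceil$ powers of $Y$ in
  its operands. As $b_h<q$, we have $\lceil q/b_{h+1}\rceil b_{h+1}\le3q$. So
  the iteration costs $\Ot(sq)$ by Proposition~\ref{pro:basic}.

  When the loop ends, either $b_h\ge q$, or $h=H$ and $q\le(H+2)b_H$. In both
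  cases at most $H+2$ powers $Y^j$ remain, and they satisfy $jb_h<q$. For
  these, $z_h^j=X^{2^hsj}$ with $\lambda2^hsj\le2q$. By
  Lemma~\ref{lem:arith}, the last line also costs $\Ot(sq)$.
\end{proof}

To compute an expansion of level $l$ and length $J$, we need to know the
input with the precision
\[
  p_l(J)=2^l(b+7u)J .
\]
By \eqref{eq:slack}, we have $p_l(J)\le2b_lJ$.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwInput{An approximation $\widetilde c$ within $2^{-p_l(J)}$, with
    $O(p_l(J))$ bits per coefficient, of an element $c\in\mathcal A$ with
    $\|c\|_W\le1$}
  \KwOutput{An expansion of $c$ of level $l$ and length $J$}
  \If{$J=1$}{
    \Return $\widetilde c$ with each coefficient rounded to a nearest point
    of $2^{-3b_l}\Z[\ii]$\;
  }
  $J'\gets\lceil J/2\rceil$, \ $J''\gets J-J'$\;
  $G'\gets\textsc{Expand}(\widetilde c\text{ rounded within }
    2^{-p_l(J')-1},\,l,\,J')$\;
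  $v\gets\textsc{Reduce}(G',l,p_l(J))$\;
  $\widetilde c'\gets z_l^{-J'}(\widetilde c-v)$ within $2^{-p_l(J'')-1}$, by
  Lemma~\ref{lem:arith}\;
  $G''\gets\textsc{Expand}(\widetilde c',l,J'')$\;
  \Return $G'+Y^{J'}G''$\;
  \caption{\textsc{Expand}$(\widetilde c,l,J)$}
  \label{alg:expand}
\end{algorithm}

\begin{Lemma}
  \label{lem:expand}
  Let $1\le l\le H$ and $1\le J\le J_{l-1}$, and suppose that
  $R_l,\dots,R_{H-1}$ are known. Then Algorithm~\ref{alg:expand} is correct
  and uses $\Ot(sb_lJ)$ bit operations.
\end{Lemma}
\begin{proof}
  We use induction on $J$. If $J=1$, the rounding error is at most
  $n2^{-3b_l}\le2^{-2b_l}\le2^{-p_l(1)}$. So the output $G$ satisfies
  $\|c-G\|_W\le2^{1-p_l(1)}$, and in particular $\|G\|_1\le2$. By
  \eqref{eq:z}, we get $\|z_l^{-1}(c-G)\|_W\le2^{1-2^lu}\le1$.

  Let $J\ge2$. The input of the first recursive call is within
  $2^{-p_l(J')}$ of $c$, so $G'$ is an expansion of $c$ of length $J'$. This
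  means that the exact element
  \[
    c'=z_l^{-J'}\bigl(c-G'(X,z_l)\bigr)
  \]
  satisfies $\|c'\|_W\le1$. Let us check the assumptions of
  Lemma~\ref{lem:reduce}. We have $\deg_XG'<n\le s$ and
  $\|G'\|_1\le2J_{l-1}\le2^{H+1}$. By \eqref{eq:slack},
  \[
    p_l(J)+u\le(l+1)2^H(b+7u)+u\le(l+1)b_H+(7H+8)2^Hu\le q_l .
  \]
  Hence $v$ is within $2^{-p_l(J)}$ of $G'(X,z_l)$. Since
  $p_l(J)=p_l(J')+p_l(J'')$, it follows from \eqref{eq:z} that
  \begin{align*}
    \|\widetilde c'-c'\|_W
    &\le2^{2^l(b+6u)J'}\cdot2^{1-p_l(J)}+2^{-p_l(J'')-1}\\
    &=\bigl(2^{1-2^luJ'}+\tfrac12\bigr)2^{-p_l(J'')}\le2^{-p_l(J'')}.
  \end{align*}
  By induction, $G''$ is an expansion of $c'$ of length $J''$. The output $G$
  satisfies
  \[
    z_l^{-J}\bigl(c-G(X,z_l)\bigr)=z_l^{-J''}\bigl(c'-G''(X,z_l)\bigr),
  \]
  so it is an expansion of $c$ of length $J$.

  Apart from its recursive calls, a call of length $J$ costs $\Ot(sb_lJ)$.
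  This follows from Lemmas~\ref{lem:arith} and~\ref{lem:reduce}, because
  $p_l(J)$ and $\lambda2^lsJ'$ are at most $2b_lJ$. The recursion has depth
  at most $H$, and the lengths at each depth add up to at most $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}
\label{sec:proofmulti}

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \KwInput{$f$ and $m$ as in Theorem~\ref{thm:multi}, and points that satisfy
    \eqref{eq:ring}}
  \KwOutput{The values of $f$ at these points, within $2^{-m}$}
  Complete the points to the $n$ roots of $W$, as in
  Section~\ref{sec:modulus}\;
  \If{$n\lambda>M$}{
    \Return the values of $f\bmod X^{2n}$ within $2^{-m-1}$, by
    Proposition~\ref{pro:batch}\;
  }
  \For{$l$ from $H-1$ down to $0$}{
    $\widetilde c\gets z_l$ within $2^{-p_{l+1}(J_l)}$, by
    Lemma~\ref{lem:arith}\;
    $R_l\gets\textsc{Expand}(\widetilde c,l+1,J_l)$\;
  }
  $v\gets\textsc{Reduce}(P,0,m+2)$, where $f(X)=P(X,X^s)$ and $\deg_XP<s$\;
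  \Return the values of $v$ within $2^{-m-1}$, by
  Proposition~\ref{pro:batch}\;
  \caption{Multipoint evaluation in a thin ring}
  \label{alg:multi}
\end{algorithm}

\paragraph{Reduction to thin rings.}
The assumption on sectors implies $N=O(\nu/\delta)$. For each point $x$, we
certify either that $|x|\le2^{-M}$ or that $|x|\ge2^{-M-1}$. In the first
case we return $f(0)$, with an error at most $2^{\tau-M}<2^{-m}$. In the
second case we have $\delta/\ln2\le\log(1/|x|)\le M+1$. We approximate
$\log(1/|x|)$ by a dyadic number $\lambda$ with $\lceil\log L\rceil+4$
significant bits, so that \eqref{eq:ring} holds. In particular,
$\lambda\ge\delta$. Only $O(L\log(M/\delta))$ values of $\lambda$ can occur.
We group the points by this value, and run Algorithm~\ref{alg:multi} on each
group. Forming the groups and their classes takes $\Ot(NM)$ bit operations.

\paragraph{Correctness.}
If $n\lambda>M$, then $|x|^{2n}\le2^{-n\lambda}\le2^{-M}$ for every point of
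the group. Truncating $f$ thus changes the values by at most $2^{-m-2}$.

Suppose that $n\lambda\le M$. We have $\|z_l\|_W\le1$ by \eqref{eq:z}. The
call that computes $R_l$ works at level $l+1$. It needs only
$R_{l+1},\dots,R_{H-1}$, which have already been computed. By
Lemma~\ref{lem:expand} and downward induction, every $R_l$ is a relation.

The polynomial $P$ has coefficients in $\Z[\ii]$ and norm at most $2^\tau$,
and $m+2+u\le2b_H=q_0$. Lemma~\ref{lem:reduce} gives
$\|f-v\|_W\le2^{-m-2}$. Each point $x$ of the group is a root of $W$ in the
unit disk. Hence $|f(x)-v(x)|\le2^{-m-2}$, and the output is within $2^{-m}$
of $f(x)$.

\paragraph{Complexity.}
If $n\lambda>M$, the cost is $\Ot(nM)$. Otherwise, $\beta=\Ot(1+n\lambda)$
gives
\[
  b=\Ot(\tau+n\lambda)=\Ot(M),\qquad
  s\le2b/\lambda=\Ot(\tau/\lambda+n),\qquad
  b_H\le\max(b,2m+4)=\Ot(M).
\]
By Lemmas~\ref{lem:arith} and~\ref{lem:expand}, each of the $H$ relations
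costs $\Ot(sq_l)=\Ot(sM)$. By Lemma~\ref{lem:reduce}, so does the computation
of $v$. The polynomial $P$ is only a way of indexing the coefficients of $f$,
so the coefficients discarded by the first truncation are never read.
Finally, $v$ has degree less than $n$ and norm at most $2^{\beta+\tau}+1$, so
the last line costs $\Ot(nM)$.

Since $\lambda\ge\delta$ and $n=O(\nu/\delta)$, each group costs
$\Ot((\tau+\nu)M/\delta)$ bit operations. The number of groups is
polylogarithmic, which proves the theorem. \qed

\end{document}
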